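# A short proof of the conditional error bounds for majority voting: discarding above-average cases

Claude

*Autonomous unpublished manuscript*

***Abstract*— Cobbenhagen et al. proved two bounds on the probability that a weighted majority vote errs, given that the majority reaches a prescribed size. We derive both, under their original hypotheses, from one elementary fact: discarding cases in which a score is above its mean cannot raise that mean. Each bound follows by writing down a score. The proof uses no outside result, and it replaces the first bound by a smaller one that is best possible.**

***Index Terms*— Majority voting, Classification with abstention, Statistical learning**

## I. Introduction

### A. Majority voting and the size of the majority

A weighted vote among binary classifiers produces a label, and it also reveals how much weight supports that label. It is natural to ask how reliable the label is when this support reaches a threshold $a$.

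The classical guarantees do not involve a threshold. The vote errs with probability at most twice the average error $G_Q$ of its members, see, e.g., [1]. The $\mathcal C$-bound [2], [3] also takes their expected disagreement $d_Q$ into account. The joint probability of an error and a large majority was bounded in [4], in a transductive setting, and in [5].

Cobbenhagen et al. [6] bounded the corresponding *conditional* probability in two main theorems. Their proof, the only one we know, estimates its numerator and denominator separately. It passes through the moments of the margin and five lemmas, with three applications of Markov's inequality and one of Cantelli's.

### B. Contributions: One lemma for both bounds

We obtain both theorems of [6] from a single lemma with a two-line proof. The idea is to dominate the error by a score that is at least its own mean whenever the threshold is missed. Conditioning on reaching the threshold then costs nothing, and the probability of reaching it need not be estimated.

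For the first theorem, the score is the weight of the wrong voters divided by $a$. This shows that the factor contributed by the denominator in [6] can be deleted. For the second theorem, the score is a quadratic in the same weight.

The ingredients have precedents. The weight of the wrong voters and its moments come from [2]. Our quadratic combines the function $w(1-w)$, used in [6, Lemma 6], with the square from the textbook proof of Cantelli's inequality, which is applied to voting in [7]. Our lemma is an elementary case of weak duality for conditional moment problems, see [8, Section 2.2]. The contribution here is the choice of scores, together with the shorter proofs and sharper bounds that result.

### C. Structure of the paper

Section II fixes the notation. Section III states the theorems and the lemma, and Section IV gives a consequence for abstaining classifiers. The proofs are in the two appendices.

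## II. Majority voting preliminaries

### A. Mathematical notation

Let $(x,y)$ be a random pair of a feature vector and a label $y\in\{0,1\}$. The symbols $\mathbb P$ and $\mathbb E$ refer to its distribution, which is arbitrary. We write $\mathbb 1_S$ for the indicator of an event $S$.

### B. Majority voting classifier

Binary classifiers $\widehat y_1,\dots,\widehat y_M$ carry positive weights $w_1,\dots,w_M$ with sum 1, which form a distribution $Q$. The vote $\widehat y_*(x)$ is the label with the larger total weight, and that weight is the *agreement index* $A_Q(x)$. Ties go to the label 0, as in [6], although the upper bounds hold for any rule.

For a threshold $a\in[\frac12,1]$, define the events

$$S:=\{A_Q(x)\ge a\},\qquad B:=S\cap\{\widehat y_*(x)\ne y\}.$$

The quantity to be bounded is

$$\mathcal C_a:=\mathbb P\{\widehat y_*(x)\neq y\mid A_Q(x)\ge a\}=\frac{\mathbb P(B)}{\mathbb P(S)}.$$

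### C. Gibbs risk and expected disagreement

The *Gibbs risk* $G_Q$ is the probability that a classifier drawn from $Q$ misclassifies $(x,y)$. The *expected disagreement* $d_Q$ is the probability that two independent draws from $Q$ label $x$ differently. Let

$$W:=\sum_{i:\ \widehat y_i(x)\ne y}w_i\in[0,1]$$

be the weight of the wrong voters. Two binary classifiers disagree when exactly one of them is wrong, so

$$G_Q=\mathbb E[W],\qquad d_Q=2\,\mathbb E[W(1-W)].\tag{1}$$

Moreover, $A_Q(x)=\max\{W,1-W\}$, and $A_Q(x)=W$ when the vote errs. Therefore

$$W\ge a\ \text{ on } B,\qquad 1-a<W<a\ \text{ on } S^c.\tag{2}$$

## III. Main results

### A. Main theorems

*Theorem 1:* Let $\frac12\le a<1-G_Q$. Then $\mathbb P(S)>0$ and

$$\mathcal C_a\le\frac{G_Q}{a}\le\frac{1-a}{a}\,\frac{G_Q}{1-a-G_Q}.\tag{3}$$

The rightmost expression is the bound of [6, Theorem 1]. Appendix I contains the proof.

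*Theorem 2:* Let $G_Q\le\frac12$ and $\frac12\le a<\frac12+\frac12\sqrt{1-2d_Q}$. Then $\mathbb P(S)>0$ and

$$\mathcal C_a\le\frac{G_Q(1-G_Q)-\frac12d_Q}{G_Q(1-a)+a(a-G_Q)-\frac12d_Q}\cdot\frac{2a(1-a)}{2a(1-a)-d_Q}.\tag{4}$$

This is [6, Theorem 2]. Appendix II contains the proof.

### B. One useful lemma

*Lemma 1:* Suppose that $\mathbb P(S)>0$, and let $F\ge0$ be a random variable with finite mean $\mu$. If $F\ge1$ on $B$ and $F\ge\mu$ on $S^c$, then $\mathcal C_a\le\mu$.

We call $F$ a *score*. Theorem 1 uses the score $W/a$. Theorem 2 uses a square that is at least 1 on $B$, plus enough of $W(1-W)$ to lift the score to its mean on $S^c$.

### C. Comparison of bounds

The following remarks are not needed for the proofs of the theorems.

*Remark 1:* The bound $G_Q/a$ is attained for every $a\in[\frac12,1)$ and every value $g\in[0,1-a)$ of $G_Q$. Let $y\equiv1$ and take two classifiers. The first has weight $a$ and errs with probability $g/a$. The second has weight $1-a$ and never errs. The threshold is always reached and the vote follows the first classifier, so $G_Q=g$ and $\mathcal C_a=g/a$.

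*Remark 2:* Let $c$ be the first fraction in (4), let $m$ be its denominator, and put $\kappa:=(a(1-a)-\frac12d_Q)^2/m^2$. Under the hypotheses of Theorem 2, changing one coefficient of the score gives

$$\mathcal C_a\le c+\max\{c-\kappa,0\}\,\frac{d_Q}{2a(1-a)-d_Q},\tag{5}$$

as shown at the end of Appendix II. Replacing $\kappa$ by 0 recovers (4). In particular, the second factor in (4) can be deleted whenever $c\le\kappa$.

For illustration, take $a=0.9$ and the estimates $G_Q=0.0107$ and $d_Q=0.0169$ from the banknote example of [6]. The first bound falls from about $0.0133$ to $0.0119$, and the second from about $0.00297$ to $0.00269$.

## IV. Majority voting with abstention

A classifier that reports $\widehat y_*(x)$ only when $A_Q(x)\ge a$ has error rate $\mathcal C_a$ among its answers. Suppose that $G_Q\le g$ holds with confidence $1-\beta$, where $0<g\le\frac14$. With the same confidence, Theorem 1 gives $\mathcal C_a\le g/a$ for all $a\in[\frac12,1-g)$ simultaneously. At the threshold $\alpha=1-\sqrt g$ proposed in [6, Section IV], the guarantee improves from $g/\alpha^2$ to $g/\alpha$.

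## V. Conclusion

Both conditional bounds of [6] follow from one averaging argument, applied to a linear and to a quadratic function of the weight of the wrong voters. The linear function gives the exact worst case when only $G_Q$ is known and $a<1-G_Q$.

## Appendix I: Proof of Theorem 1

*Proof of Lemma 1:* The events $B$ and $S^c$ are disjoint, so $F\ge\mathbb 1_B+\mu\mathbb 1_{S^c}$. Taking expectations gives $\mu\ge\mathbb P(B)+\mu(1-\mathbb P(S))$, that is, $\mathbb P(B)\le\mu\,\mathbb P(S)$. ∎

*Proof of Theorem 1:* By (2), on $S^c$ we have $W>1-a>G_Q=\mathbb E[W]$. A random variable cannot exceed its mean almost surely, so $\mathbb P(S)>0$. The score $F=W/a$ exceeds its mean on $S^c$ and is at least 1 on $B$. Lemma 1 gives $\mathcal C_a\le G_Q/a$. The second inequality in (3) holds because $0<1-a-G_Q\le1-a$. ∎

## Appendix II: Proof of Theorem 2

*Proof of Theorem 2:* Put $h:=a(1-a)$, and note that $W(1-W)\ge h$ whenever $W\in[1-a,a]$. The condition on $a$ reads $(2a-1)^2<1-2d_Q$, that is, $\mathbb E[W(1-W)]=\frac12d_Q<h$. Thus $W\notin[1-a,a]$ with positive probability. It follows that $\mathbb P(S)>0$ and, using (1), that

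$$m:=\mathbb E[(W-a)^2]=G_Q(1-a)+a(a-G_Q)-\tfrac12d_Q>0.$$

With $\lambda:=(a-G_Q)/m\ge0$, expanding the square gives

$$c:=\mathbb E\big[(1+\lambda(W-a))^2\big]=1-\frac{(a-G_Q)^2}{m}=\frac{G_Q(1-G_Q)-\frac12d_Q}{m}.$$

Take the score

$$F=(1+\lambda(W-a))^2+\gamma\,W(1-W),\qquad\gamma:=\frac{c}{h-\frac12d_Q}.\tag{6}$$

Both terms are non-negative, and $\mathbb E[F]=c+\frac12\gamma d_Q=\gamma h$. By (2), the first term is at least 1 on $B$, and the second is at least $\gamma h$ on $S^c$. Lemma 1 gives $\mathcal C_a\le\gamma h$, which is (4). ∎

*Proof of Remark 2:* On $S^c$ we have

$$1+\lambda(W-a)\ge1-\lambda(2a-1)=\frac{h-\frac12d_Q}{m}>0,$$

so the square in (6) is at least $\kappa$ there. Use instead $\gamma:=\max\{c-\kappa,0\}/(h-\frac12d_Q)$. Then $F\ge\kappa+\gamma h\ge c+\frac12\gamma d_Q=\mathbb E[F]$ on $S^c$, and Lemma 1 gives (5). ∎

## References

[1] J. Langford and J. Shawe-Taylor, "PAC-Bayes & margins," in *Adv. Neural Inf. Process. Syst. 15*, 2003, pp. 439–446.

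[2] A. Lacasse, F. Laviolette, M. Marchand, P. Germain, and N. Usunier, "PAC-Bayes bounds for the risk of the majority vote and the variance of the Gibbs classifier," in *Adv. Neural Inf. Process. Syst. 19*, 2007, pp. 769–776.

[3] P. Germain, A. Lacasse, F. Laviolette, M. Marchand, and J.-F. Roy, "Risk bounds for the majority vote: From a PAC-Bayesian analysis to a learning algorithm," *J. Mach. Learn. Res.*, vol. 16, pp. 787–860, 2015.

[4] M. R. Amini, F. Laviolette, and N. Usunier, "A transductive bound for the voted classifier with an application to semi-supervised learning," in *Adv. Neural Inf. Process. Syst. 21*, 2008, pp. 65–72.

[5] A. Carè, M. C. Campi, F. A. Ramponi, S. Garatti, and A. T. J. R. Cobbenhagen, "A study on majority-voting classifiers with guarantees on the probability of error," *IFAC-PapersOnLine*, vol. 53, no. 2, pp. 1013–1018, 2020.

[6] A. T. J. R. Cobbenhagen, A. Carè, M. C. Campi, F. A. Ramponi, D. J. Antunes, and W. P. M. H. Heemels, "Novel bounds on the probability of misclassification in majority voting: Leveraging the majority size," *IEEE Control Syst. Lett.*, vol. 5, no. 5, pp. 1513–1518, 2021.

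[7] Y.-S. Wu, A. R. Masegosa, S. S. Lorenzen, C. Igel, and Y. Seldin, "Chebyshev-Cantelli PAC-Bayes-Bennett inequality for the weighted majority vote," in *Adv. Neural Inf. Process. Syst. 34*, 2021. arXiv:2106.13624.

[8] W. J. E. C. van Eekelen, "A generalized moment approach to sharp bounds for conditional expectations," 2024. arXiv:2401.00090.
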